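# How many outliers erase the dimension from a nearest neighbor graph?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intrinsic dimension $d$ of a clean sample can be estimated from its directed, unweighted $k$-nearest neighbor graph. We ask what remains possible if an adversary sees the $n$ sample points and inserts $\varepsilon n$ more. We consider noise-free data in a flat subspace, fix $k$ and $d$, and let $n\to\infty$. For every $k$ and large $d$, about $2(k+1)n/d$ outliers turn the graph of a uniform sample from a $d$-dimensional cube into one fixed graph. The same graph can be forced in every higher dimension. Conversely, let $k$ and $d$ be large, with $k$ at most polynomial in $d$. If $\varepsilon$ is known and lies below $\min\{1,2k/d\}$ by a constant factor, an exhaustive-search estimator recovers $d$ with small relative error. In this range the critical contamination is therefore asymptotically $\min\{1,2k/d\}$. With all pairwise distances it is $1$.

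## 1 INTRODUCTION

This paper studies how robustly the dimension of a dataset can be read from neighbor lists. Kleindessner and von Luxburg (2015) gave two estimators that use only the identities of the $k$ nearest neighbors of each point. They proved consistency for flat, noise-free data when $\log n\ll k\ll n$. In experiments with $k=15$ and $k=20$, one of the two came close to methods that use distances. Brito, Quiroz and Yukich (2002, 2013) study graph statistics for fixed $k$. Serra and Mandjes (2017) and Atamanchuk, Devroye and Lugosi (2023) treat graphs defined by a distance threshold, and Kim, Rinaldo and Wasserman (2016) give minimax bounds when coordinates are observed. The guarantees in these works concern samples without adversarial outliers.

Why should a few outliers matter? An average sample point appears in $k$ lists, so one might expect $\varepsilon n$ new points to change an $\varepsilon$-fraction of all entries. We show that a well-placed point can instead become the *nearest* neighbor of about $d/2$ sample points, and that almost the whole sample can be divided into such groups. Placing $k+1$ outliers at the center of each group removes every edge between its members and the rest of the sample. Any fixed positive fraction of outliers therefore hides all sufficiently large dimensions from every estimator.

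We also show that this attack is asymptotically optimal when $k$ is large and $k\le d/2$. Under a slightly smaller budget, the dimension is still determined, up to a small relative error, by the size of the pieces into which the graph can be broken. We know of no earlier bound of either kind for dimension estimation from neighbor graphs.

Our contamination model is the one behind the addition breakdown point of Donoho and Huber (1983). Points that occur in many lists are called hubs (Radovanović et al., 2010), and Zhang et al. (2024) construct adversarial hubs experimentally for retrieval systems. How many random points fit into one ball is a question from the theory of multiple packings (Zhang and Vatedka, 2023). We need its answer when the multiplicity is proportional to $d$, together with a near-partition of the sample into such balls. Other borrowed techniques are credited where they are used.

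## 2 THE ATTACK AND THE ESTIMATOR

**Setup and problem statement.** We draw $n$ *inliers* independently from a density $f$ on a $d$-dimensional affine subspace of $\mathbb R^D$, which we identify with $\mathbb R^d$. An adversary inspects them, adds at most $\varepsilon n$ *outliers* anywhere in $\mathbb R^D$, and relabels all points. We observe the directed, unweighted kNN-graph $G$ of the resulting set, with ties broken arbitrarily. Its vertex set is $V$, and the $k$ out-neighbors of a vertex form its *list*. The task is to estimate $d$.

### 2.1 Attack based on Crowded Balls

A ball that contains about one sample point on average contains $j$ points with probability roughly $j^{-j}$. Moving its center by a little more than $d^{-1/2}$ times its radius replaces most of its content. The adversary thus has about $d^{d/2}$ essentially different balls to choose from near each point. Equating $j^j$ and $d^{d/2}$ suggests $j\approx d/2$. Propositions 1 and 3 make this precise.

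The attack produces a disjoint union of stars. A *star with $j$ leaves* consists of a complete directed graph on $k+1$ vertices and $j$ further vertices, each pointing to the first $k$ vertices of the complete graph.

### 2.2 Estimator based on Fragmentation

The estimator has parameters $\bar\varepsilon,\eta,\beta>0$. Call $I\subseteq V$ *cohesive* if there is no $B\subseteq I$ with $|B|\ge\eta|V|$ in which every vertex has at least $\eta k$ out-neighbors in $I$ but at most $\beta k$ in $B$.

Let $N(G)$ be the least $N\ge1$ for which there are a cohesive set $I$ and a set $Z\subseteq V$ such that

$$|I|\ge\frac{|V|}{1+\bar\varepsilon},\qquad |Z|\le\eta|V|,$$

and every weakly connected component of $G[I\setminus Z]$ has at most $N$ vertices. If there is no such $I$, put $N(G)=1$. The estimate $E_{\rm FR}$ is the solution $x\ge1$ of

$$x^{x/2}=N(G).$$

The set $I$ is a guess for the inliers. Measuring dimension by the cost of cutting a graph is in the spirit of the separation profile of Benjamini, Schramm and Timár (2012).

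### 2.3 First Comparison with Other Estimators

With all pairwise distances, any $\varepsilon<1$ can be tolerated. The distances determine the points up to isometry. For large $n$, the least dimension of an affine subspace containing more than half of them is almost surely $d$. At $\varepsilon=1$ no method works, since the adversary can add a distant sample of another dimension if $D$ is large enough.

The estimators $E_{\rm DP}(V)$ and $E_{\rm CAP}(V)$ of Kleindessner and von Luxburg average a local ratio and invert a function that decays exponentially in $d$. Both ratios equal $1$ on an isolated cluster of $k+1$ points. Inserting such clusters caps both estimates at $O(\log(1/\varepsilon))$ for $\varepsilon\le1/2$. The ceiling that no estimator can avoid turns out to be about $2k/\varepsilon$ for large $k$.

## 3 THE CRITICAL CONTAMINATION

We use the following **regularity assumptions**: $f$ is supported on a compact set $\mathcal X\subseteq\mathbb R^d$ whose boundary has measure zero, and $f$ is continuous on $\mathcal X$. "With high probability" (whp) refers to $n\to\infty$ with all other parameters fixed.

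**Main Theorem (Erasure and recovery)** *For every $\delta\in(0,1)$ there are $k_0$ and $d_0$ with the following properties.*

**(a)** *Let $k\ge1$, $b\ge d_0$ and*

$$\varepsilon\ge(1+\delta)\,\frac{2(k+1)}{b}.$$

*There are graphs $H_n$, depending only on $n,k,b,\delta$, such that the following holds for every $d\ge b$. If the inliers are uniform on $[0,1]^d\times\{0\}\subseteq\mathbb R^{d+1}$, then whp the adversary can make $G=H_n$. This remains true if each list is reported in order of distance.*

**(b)** *Let $k\ge k_0$ and $\varepsilon>0$. There is a choice of parameters for $E_{\rm FR}$, depending only on $\delta$ and $\varepsilon$, such that the following holds. If $f$ satisfies the regularity assumptions, $d\ge d_0$, $k\le d^{1/\delta}$ and*

$$\varepsilon\le(1-\delta)\min\Big\{1,\frac{2k}{d}\Big\},$$

*then whp $|E_{\rm FR}-d|\le\delta d$, simultaneously for all choices of the adversary.*

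We prove six propositions and then combine them. For a uniform sample, $\rho(t)$ denotes the radius of a ball that contains $t$ sample points in expectation, ignoring boundaries. Balls are closed. We use two standard facts.

First, a uniform unit vector $e\in\mathbb R^d$ satisfies

$$P(|\langle e,y\rangle|>u\|y\|)\le2e^{-du^2/2}.\tag{1}$$

Second, consider a sum over sample points, or $n$ times an integral over locations. Suppose each term depends only on the sample within distance $O(n^{-1/d})$ and is bounded by a polynomial in the number of points there. By the Efron–Stein inequality the total has variance $O(n)$, so whp it is within $o(n)$ of its mean. We call this the *local law of large numbers*.

### 3.1 Steps towards Erasure

In this subsection the sample is uniform on the unit torus $\mathbb T^d$, where $d\ge b$ and $b$ is large in terms of $\delta$. Put

$$\theta=\frac{\delta}{20},\quad v=b^{-\theta},\quad j=\Big\lfloor\frac{(1-4\theta)b}{2}\Big\rfloor,\quad r_1=\rho(v),\quad r_2=\rho(b^{-3}).$$

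A *grouping* is a family of disjoint sets $S_a$ of $j$ sample points each, with centers $z_a$ such that $S_a\subseteq B(z_a,r_1)$. A sample point is an *intruder* if, for some $a$, it lies in $B(z_a,r_1)\setminus S_a$ or in $B(z_a,r_2)$.

**Proposition 1 (Almost all points can be grouped)** *Whp there is a grouping with at least $(1-6v)n/j$ groups and at most $6vn/j$ intruders.*

**Proof:** For a finite configuration, let $F\ge0$ be the maximum over groupings of the number of groups minus the number of intruders. If one point is moved, we may discard its group, and only the moved point can become a new intruder. So $F$ changes by at most $2$.

Let $P_t$ be the law of $t\le n$ uniform points, with the radii kept fixed, and let $E_t$ be its expectation. By Efron–Stein, $\operatorname{Var}_{P_t}F\le4n$. We show that $j$ additional points increase the mean of $F$ by almost $1$.

*Planting a group.* Let $vn\le t\le n$, and let $w=v/n$ be the volume of a ball of radius $r_1$. Define $P_t'$ as follows. Choose a uniform center $z$ and a uniform set $S$ of $j$ indices. Draw the points with indices in $S$ uniformly from $B(z,r_1)$, and all others uniformly from the torus.

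Add the planted group to an optimal grouping of the other $t-j$ points. In expectation, at most $v$ old points lie in the new ball. Each planted point is marginally uniform and independent of the old points, so in expectation at most $j\cdot(n/j)\cdot w=v$ planted points lie in old balls. In expectation, $jb^{-3}/v\le v$ of them lie in $B(z,r_2)$. Hence

$$E_t'F\ge E_{t-j}F+1-3v.\tag{2}$$

*The planted group is hard to detect.* Let $L=dP_t'/dP_t$. For two independent choices $(z,S)$ and $(z',S')$,

$$E_tL^2=E\big[(q/w)^{|S\cap S'|}\big],\qquad q=\frac{\operatorname{vol}(B(z,r_1)\cap B(z',r_1))}{w},$$

with $0^0=1$. Since $Eq=w$, overlaps of size $0$ and $1$ contribute nothing to $E_tL^2-1$.

Two unit balls whose centers differ by $h$ intersect inside a ball of radius $(1-\|h\|^2/4)_+^{1/2}$. With Stirling's formula this gives, for $i\ge2$,

$$\frac{Eq^i}{w}\le\frac{\int_{\mathbb R^d}e^{-id\|h\|^2/8}\,dh}{\operatorname{vol}B(0,1)}\le3\sqrt d\Big(\frac4{ei}\Big)^{d/2}\le3\sqrt b\Big(\frac4{ei}\Big)^{b/2}.$$

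Moreover $P(|S\cap S'|=i)\le\binom ji(j/t)^i$ and $j/(tw)\le b^{1+2\theta}$. Therefore

$$E_tL^2-1\le3w\sqrt b\,\sum_{i=2}^j\binom ji b^{(1+2\theta)i}\Big(\frac4{ei}\Big)^{b/2}.$$

For $i\le\sqrt b$ a summand is at most $b^{3\sqrt b}(2/e)^{b/2}$. For $\sqrt b\le i\le j$ its logarithm is at most

$$(1+2\theta)\,i\log b-\tfrac b2\log i+O(b).$$

This bound is convex in $i$, and at both endpoints it is at most $-\theta b\log b+O(b)$. Thus $E_tL^2-1\le e^{-cb}/n$ for some $c>0$.

*Conclusion.* By Cauchy–Schwarz, as in the Hammersley–Chapman–Robbins bound,

$$|E_t'F-E_tF|\le\sqrt{(E_tL^2-1)\operatorname{Var}_{P_t}F}\le2e^{-cb/2}\le v.$$

With (2) we obtain $E_tF\ge E_{t-j}F+1-4v$. Summing over $t=n,n-j,\dots$ gives $E_nF\ge(1-4v)\lfloor(1-v)n/j\rfloor$. By Chebyshev's inequality, whp $F\ge(1-6v)n/j$. A grouping has at most $n/j$ groups, so both claims follow. □

Too many points remain for each to receive its own outliers, and they no longer form an independent sample. The next proposition uses smaller groups but applies to arbitrary subsets. Put $j_2=\lfloor b/\log^3b\rfloor$.

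**Proposition 2 (Grouping the leftovers)** *Whp every set $A$ of at least $n/b^2$ sample points has a subset $S$ of size $j_2$ with the following property. Some $z\in\mathbb T^d\times(0,\infty)$ is within distance $r_2$ of all points of $S$ and farther than $r_1$ from all other sample points.*

**Proof:** Given a location $o$, use coordinates with origin $o$ and unit length $\rho(b^{10})$. In these units $r_1<1$ and $r_2=b^{-13/d}$. Let $X_o$ and $Y_o$ be the sets of sample points of norm at most $1$ and at most $3$. Put $\tau(y)=\log b+d\log_+\|y\|$. Call $o$ *good* if

1. every sample point has norm at least $b^{-15/d}$;
2. $\sum_{y\in Y_o}e^{-30\tau(y)}\le1$;
3. $|\langle x,y\rangle|\le24\sqrt{\tau(y)/d}$ for all distinct $x\in X_o$ and $y\in Y_o$.

The expected number of points with $d\log\|y\|\le s$ is $b^{10}e^s$. So the first condition fails with probability at most $b^{-5}$, and the sum in the second has mean at most $2b^{-20}$. By (1), the expected number of pairs violating the third is at most $4b^{-10}$.

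Cauchy–Schwarz now gives $E[|X_o|\mathbb 1(o\text{ not good})]\le3b^{7.5}$. By the local law of large numbers, whp the integral of $|X_o|$ over all locations that are not good is at most $b^8/2$. Here the torus has measure $1$. For every $A$ as in the statement, $\int|X_o\cap A|\,do\ge b^8$. Hence some good $o$ has $|X_o\cap A|\ge b^8/2$. Fix it.

Draw $x_1,\dots,x_{j_2}$ independently and uniformly from $X_o\cap A$, and let $\bar x=Ex_1$. Set

$$\lambda=\frac{70\log b}{d},\qquad\zeta=\lambda\sum_i(x_i-\bar x),\qquad z=\Big(\zeta,\sqrt{\frac{32\log b}{d}}\Big).$$

We have $E\|\zeta\|^2\le\lambda^2j_2\le4900/(d\log b)$. So with probability at least $1/2$ the $x_i$ are distinct and $\|\zeta\|^2\le1/d$. For $y\in Y_o$ write

$$\langle y,\zeta\rangle=\lambda\|y\|^2\big(\#\{i:x_i=y\}-j_2P(x_1=y)\big)+T_y,$$

where $T_y$ is $\lambda$ times the centered sum of the variables $\langle y,x_i\rangle\mathbb 1(x_i\ne y)$. Condition 3 and Hoeffding's inequality give, for an absolute constant $c>0$,

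$$P\big(|T_y|>\tau(y)/d\big)\le2e^{-c\tau(y)\log b}\le2e^{-31\tau(y)}.$$

By condition 2 these probabilities sum to at most $2/b$. We can therefore fix an outcome in which the $x_i$ are distinct, $\|\zeta\|^2\le1/d$, and $|T_y|\le\tau(y)/d$ for all $y\in Y_o$. Let $S=\{x_1,\dots,x_{j_2}\}$.

For $y\in Y_o\setminus S$ we have $\langle y,\zeta\rangle\le\tau(y)/d$. Condition 1 gives $\|y\|^2\ge1-30\log b/d+2\log_+\|y\|$. Hence

$$\|y-z\|^2\ge\|y\|^2-\frac{2\tau(y)}d+\frac{32\log b}{d}\ge1.$$

Points outside $Y_o$ are also at distance at least $1$ from $z$. For $y\in S$ we have $\langle y,\zeta\rangle\ge\lambda/2-\log b/d$, and so

$$\|y-z\|^2\le1-\lambda+\frac{34\log b+1}{d}\le1-\frac{26\log b}{d}\le r_2^2.\qquad\square$$

### 3.2 Steps towards Recovery

In this subsection the inliers are *piecewise uniform*. This means that they consist of independent uniform samples in finitely many disjoint closed cubes, each holding a positive limiting fraction of the points. The radius $\rho(t)$ is defined separately in each cube. Let $\Gamma_t$ be the undirected graph joining inliers of the same cube at distance at most $\rho(t)$. Fix $0<\eta\le1/100$. No constant below depends on the cubes.

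**Proposition 3 (Capacity of an outlier)** *Fix $K$ and let $d$ be large in terms of $K$ and $\eta$. Whp one can discard at most $\eta n/4$ inliers so that no point of $\mathbb R^D$ is within distance $\rho(K)$ of more than $(1+4\eta)d/2$ of the remaining ones.*

**Proof:** By orthogonal projection it suffices to consider points of $\mathbb R^d$. For large $n$, each is close to at most one cube. Put $r=\rho(K)$. Discard $x$ if it lies in a ball $B(z,r)$ containing more than $(1+4\eta)d/2$ inliers.

Suppose this happens, and let $u$ be uniform in $B(0,r/\sqrt d)$. For $y\in B(z,r)$ we have $E\langle y-z,u\rangle^2\le r^4/d^2$. By Chebyshev's inequality, with probability at least $1-\eta/2$,

$$\|y-z-u\|\le r':=r(1+C/d),\qquad C=1+\sqrt{2/\eta}.$$

So with probability at least $1/2$, the ball $B(z+u,r')$ contains at least a fraction $1-\eta$ of the inliers in $B(z,r)$.

Put $J=\lceil(1+2\eta)d/2\rceil$. Consider the centers in $B(x,2r)$ whose $r'$-ball contains at least $J$ inliers other than $x$. If $x$ is discarded, they occupy a volume of at least $\frac12d^{-d/2}\operatorname{vol}B(0,r)$. Their expected volume is at most $2^d\operatorname{vol}B(0,r)\,(e^CK)^J/J!$. Markov's inequality gives

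$$P(x\text{ is discarded})\le2^{d+1}d^{d/2}\frac{(e^CK)^J}{J!}=d^{-\eta d+o(d)}.$$

The local law of large numbers finishes the proof. □

The next proof uses the fingerprint method of Kleitman and Winston (1982). Related subsampling results are due to Barak et al. (2011).

**Proposition 4 (Large sets span many edges)** *For every $\alpha\in(0,1)$ there are $\gamma>0$, $K_1$ and $d_1$ such that, for $K\ge K_1$ and $d\ge d_1$, whp every set of at least $\alpha n$ inliers spans at least $\gamma Kn$ edges of $\Gamma_K$.*

**Proof:** The cubes in which the set has relative size at least $\alpha/2$ contain at least $\alpha n/2$ inliers. After adjusting constants it therefore suffices to treat one cube. We may replace it by the unit torus, which whp adds only $o(n)$ edges.

Write $B_x=B(x,\rho(K))$ and $w=K/n$. A one-dimensional marginal of the uniform law on a ball, suitably scaled, tends to a Gaussian in total variation as $d\to\infty$. So all Fourier coefficients of this law are at least $-\omega_d$, where $\omega_d\to0$. By Parseval's identity, every measurable $U$ satisfies

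$$\frac1w\int_U\operatorname{vol}(B_x\cap U)\,dx\ge\operatorname{vol}(U)^2-\omega_d\operatorname{vol}(U).\tag{3}$$

Put $a=\alpha/4$ and take $n'=\lceil nK_1/K\rceil$ uniform points, joined at the same radius $\rho(K)$. We claim that whp they contain no independent set of size at least $an'$.

Given an independent set $A$, start with $U=\mathbb T^d$. As long as some $x\in A$ has $\operatorname{vol}(B_x\cap U)\ge aw/8$, select $x$ and remove $B_x$ from $U$. At most $8/(aw)\le8n'/(aK_1)$ points are selected. Since $A$ is independent, its unselected points all lie in

$$U'=\{x\in U:\operatorname{vol}(B_x\cap U)<aw/8\}.$$

This set depends only on the selected points. Applying (3) to it gives $\operatorname{vol}(U')\le a/8+\omega_d\le a/4$.

For a fixed set of selected indices, the probability that at least $an'/2$ other points fall in $U'$ is at most $e^{-a^2n'/8}$. If $K_1$ is large, at most $an'/2$ points are selected, and there are at most $e^{a^2n'/16}$ possible index sets. This proves the claim.

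Now put $\gamma=\alpha/(4K_1)$. Suppose some set $B$ of at least $\alpha n$ inliers spans fewer than $\gamma Kn$ edges. Choose $n'$ of the inliers at random. The number of chosen points of $B$, minus the number of edges among them, has conditional mean at least $n'(\alpha-2\gamma K_1)=2an'$. So with conditional probability at least $a$, the chosen points contain an independent set of size at least $an'$. By the claim, the probability that such a $B$ exists tends to zero. □

High-dimensional neighbor graphs are locally close to trees (Häggström and Meester, 1996). We need a quantitative version at path lengths of order $d\log d$. Write $M(X)$ for the essential supremum of the density of $X$. Bobkov and Chistyakov (2014) proved that independent random vectors in $\mathbb R^d$ satisfy

$$M(X_1+\dots+X_t)^{-2/d}\ge\frac1e\sum_{i=1}^tM(X_i)^{-2/d}.$$

For vectors uniform in the unit ball this yields

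$$p_t:=P(\|X_1+\dots+X_t\|\le1)\le(e/t)^{d/2}.\tag{4}$$

Also $p_2\to0$ as $d\to\infty$, because $\|X_1+X_2\|\to\sqrt2$ in probability.

**Proposition 5 (Large sets have large components)** *Let $K$ be large in terms of $\eta$, and $d$ large in terms of both. Whp every set of at least $\eta n$ inliers induces a subgraph of $\Gamma_K$ with a component of at least $d^{(1-4\eta)d/2}$ vertices.*

**Proof:** Take $\gamma$ from Proposition 4 with $\alpha=\eta$. Let $K\ge K_1$ be so large that $\gamma K/4-1\ge K^{1-\eta}$. Put

$$\ell=\Big\lfloor\frac{(1-2\eta)\,d\log d}{2\log K}\Big\rfloor,$$

so that $\ell\ge ed$ for large $d$.

The expected number of edges on cycles of length at most $\ell$ is at most $n\sum_{t=2}^{\ell}(t+1)K^tp_t$. The function $K^t(e/t)^{d/2}$ is log-convex in $t$, and it is exponentially small in $d$ at $t=3$ and at $t=\ell$. So the sum tends to zero as $d\to\infty$. By the local law of large numbers, whp at most $\gamma Kn/2$ edges lie on such cycles.

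Delete these edges from the subgraph induced by the given set. Then repeatedly delete vertices of degree less than $\gamma K/4$. The remaining graph $\Gamma'$ has at least $\gamma Kn/4$ edges, minimum degree at least $\gamma K/4$, and girth greater than $\ell$. It therefore contains at least $nK^{(1-\eta)\ell}$ oriented self-avoiding paths of length $\ell$.

Call such a path *ambiguous* if another one has the same ordered endpoints. In that case two of its vertices are joined by a detour of length at most $\ell$ that shares no edge and no interior vertex with it. The detour closes a cycle of length greater than $\ell$.

We count all such configurations in $\Gamma_K$. There are at most $(\ell+1)^3$ choices for the positions of the detour's ends and for its length. Without the last edge of the detour, the configuration is a tree with at most $2\ell$ edges. Each tree edge contributes a factor of at most $K$ to the expected count, and the last edge contributes $p_t$ for some $t\ge\ell$. By (4) and the local law of large numbers, whp there are at most

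$$2n(\ell+1)^3K^{2\ell}d^{-d/2}\le\tfrac12nK^{(1-\eta)\ell}$$

configurations. The inequality uses $K^{(1+\eta)\ell}\le d^{(1-\eta)d/2}$.

The paths that are not ambiguous thus give at least $\frac12nK^{(1-\eta)\ell}$ distinct ordered pairs of connected vertices. Some component has at least $\frac12K^{(1-\eta)\ell}\ge d^{(1-4\eta)d/2}$ vertices. □

The matching upper bound uses random ball carving (Charikar et al., 1998).

**Proposition 6 (The inliers can be fragmented)** *Let $k$ and $d$ be large in terms of $\eta$ and $\delta$, with $k\le d^{1/\delta}$. Whp one can delete at most $\eta n/2$ vertices of $\Gamma_{2k}$ so that all remaining components have at most $d^{(1+\eta)d/2}$ vertices.*

**Proof:** Work in one cube, with $r=\rho(2k)$ and $R=r\sqrt d\log d$. Delete every vertex that has degree above $4k$, or more than $4k(2R/r)^d$ other inliers within distance $2R$. By Chebyshev's inequality and the local law of large numbers, whp this removes at most a fraction $\eta/4$.

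Draw a sequence of independent uniform centers from the $R$-neighborhood of the cube. Assign each inlier to the first center within distance $R$. For a remaining vertex $x$, let $Y$ consist of $x$ and its neighbors. All of $Y$ is assigned to one center with probability at least

$$\operatorname{vol}\bigcap_{y\in Y}B(y,R)\Big/\operatorname{vol}\bigcup_{y\in Y}B(y,R).\tag{5}$$

For a unit vector $e$ let $h(e)=\max_{y\in Y}|\langle e,y-x\rangle|$. The ray from $x$ in direction $e$ leaves each of these balls at a distance between $R-h(e)-r^2/R$ and $R+h(e)$. For uniform $e$, (1) gives

$$P\big(d\,h(e)/R>u\big)\le8k\exp(-u^2\log^2d/2).$$

Since $\log k=O(\log d)$, we have $d\,h(e)/R\to0$ in probability and $Ee^{d\,h(e)/R}\to1$ as $d\to\infty$. Also $dr^2/R^2\to0$. Integration in polar coordinates shows that (5) tends to $1$, uniformly in $Y$.

Hence some choice of centers separates at most a fraction $\eta/4$ of the remaining vertices from a neighbor. Delete these too. Each remaining component lies in one ball of radius $R$. It has at most $1+4k(2\sqrt d\log d)^d\le d^{(1+\eta)d/2}$ vertices. □

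### 3.3 Proof of the Main Theorem

**Proof of part (a):** Identify opposite faces of the cube and take the grouping from Proposition 1. Call a sample point *crowded* if another one lies within distance $r_1$. Call it *unusable* if it is an intruder, has another sample point within distance $r_2$, or lies within $10\rho(b^{10})$ of the boundary of the cube. Whp at most $2vn$ points are crowded, and the number of unusable points is at most

$$\frac{6vn}{j}+\frac{2n}{b^3}+o(n)\le\frac{n}{2b\log b}.$$

We divide the sample into sets of three types and give each set a *hub*.

*Type 1.* Put

$$j_1=\lfloor(1-\log^{-4}b)\,j\rfloor,\qquad g_1=\lfloor(1-\log^{-4}b)\,n/j\rfloor.$$

At most $3vn\log^4b/j$ groups have fewer than $j_1$ members that are neither crowded nor unusable. So we can choose exactly $g_1$ groups and keep exactly $j_1$ such members of each. Their hub is the center of the group. The number $n_1=n-g_1j_1$ of points left over lies between $n/\log^4b$ and $3n/\log^4b$.

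*Type 2.* Apply Proposition 2 repeatedly to the usable points that are left, extracting exactly

$$g_2=\Big\lfloor\frac{n_1-n/(b\log b)}{j_2}\Big\rfloor$$

sets of size $j_2$ with their hubs $z$. This is possible because at least $n/(2b\log b)\ge n/b^2$ usable points are available at every step.

*Type 3.* Each of the remaining $g_3\le n/(b\log b)+j_2$ points forms a set by itself, with its own position as hub.

Every inlier is strictly closer to its own hub than to any other hub or inlier. For type 1, its own hub is within $r_1$ and all the others are farther than $r_1$. For type 2 the same holds with $r_2$. For type 3 we need only that no other hub coincides with the point. Hubs of type 2 have positive height, and a hub of type 1 at that position would make its members crowded. These comparisons carry over from the torus to the cube, because points of types 1 and 2 are far from the boundary.

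Write each hub as $(\zeta,h)\in\mathbb R^d\times[0,\infty)$, and insert the $k+1$ outliers

$$(\zeta,\;h+s+2^is^2),\qquad i=1,\dots,k+1.$$

For small enough $s>0$, these outliers list exactly each other. Every inlier belonging to the hub lists the first $k$ of them. The order within each list is the same at every hub.

Thus $G$ is a disjoint union of $g_1$ stars with $j_1$ leaves, $g_2$ stars with $j_2$ leaves, and $g_3$ stars with one leaf. None of these numbers depends on $d$ or on the sample, so this graph serves as $H_n$. The number of outliers is

$$(k+1)(g_1+g_2+g_3)\le(k+1)\,n\Big(\frac1j+O\Big(\frac1{b\log b}\Big)\Big)\le(1+\delta)\frac{2(k+1)}b\,n.\qquad\square$$

**Proof of part (b):** Put $\eta=\delta/100$ and $\bar\varepsilon=(1+\delta/2)\varepsilon$. Take $\gamma\le1$ and $K_1$ from Proposition 4 with $\alpha=\eta/2$, and put $\beta=\eta\gamma/4$. Fix a large $K\ge K_1$ for which Proposition 5 applies. Choose $k_0$ so large that $\beta k_0\ge2K$ and Proposition 6 applies.

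*Reduction to piecewise uniform samples.* The density $f$ is Riemann integrable. It therefore dominates step functions on finitely many disjoint closed cubes with integral arbitrarily close to $1$. So the sample splits into a piecewise uniform part and an arbitrarily small fraction of other points. We count the latter as outliers and let $n$ denote the size of the former. Whp the number $m$ of outliers is then at most $\bar\varepsilon n$. In particular $n\le|V|\le2n$.

Call an inlier *regular* if its degree in $\Gamma_t$ lies in $[t/2,2t]$ for each $t\in\{K,4K,\eta k/2,2k\}$. For large $K$, whp at most $\eta n/4$ inliers are irregular. Assume this event and those of Propositions 3–6, with $4K$ in place of $K$ in Proposition 3 and $\eta k/2$ in place of $K$ in Proposition 4. None of these events involves the adversary.

Let $\kappa(x)$ be the number of inliers in the list of an inlier $x$. They are necessarily the $\kappa(x)$ inliers nearest to $x$.

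*Upper bound on $N(G)$.* The set $I$ of all inliers has size at least $|V|/(1+\bar\varepsilon)$. To see that it is cohesive, let $B\subseteq I$ have at least $\eta|V|$ vertices, all with $\kappa\ge\eta k$. A regular vertex of $B$ lists all its neighbors in $\Gamma_{\eta k/2}$. By Proposition 4, the regular vertices of $B$ span at least $2\beta kn$ edges of that graph. So one of them has more than $\beta k$ out-neighbors in $B$.

Every edge of $G$ between regular inliers belongs to $\Gamma_{2k}$. Let $Z$ consist of the irregular inliers and the vertices deleted in Proposition 6. This gives

$$N(G)\le d^{(1+\eta)d/2}.\tag{6}$$

*Lower bound on $N(G)$.* Let $(I,Z)$ be any pair allowed in the definition of $N(G)$, and suppose $I$ contains $a$ outliers. Set aside the irregular inliers and those discarded in Proposition 3, at most $\eta n$ in total. Call any other inlier *rich* if $\kappa\ge2K$, and *poor* otherwise. By regularity, a rich inlier lists all its neighbors in $\Gamma_K$, and the entire list of a poor inlier lies within distance $\rho(4K)$ of it.

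Consider the poor vertices of $I$ that have at least $\eta k$ out-neighbors in $I$. Each has fewer than $2K\le\beta k$ out-neighbors among them. Since $I$ is cohesive, there are fewer than $2\eta n$ of them.

Every other poor vertex of $I$ lists at least $(1-\eta)k-2K\ge(1-2\eta)k$ outliers that lie outside $I$. By Proposition 3, an outlier is listed by at most $(1+4\eta)d/2$ poor vertices. So there are at most $(m-a)\Lambda$ vertices of this kind, where

$$\Lambda=\frac{1+4\eta}{1-2\eta}\max\Big\{1,\frac d{2k}\Big\}\ge1.$$

The hypothesis on $\varepsilon$ gives $\bar\varepsilon\Lambda\le(1-\delta/2)(1+7\eta)\le1-6\eta$. Since $|Z|\le2\eta n$, the number of rich vertices in $I\setminus Z$ is at least

$$\frac{n+m}{1+\bar\varepsilon}-a-(m-a)\Lambda-5\eta n\;\ge\;\frac{n+m}{1+\bar\varepsilon}-m\Lambda-5\eta n\;\ge\;(1-\bar\varepsilon\Lambda-5\eta)n\;\ge\;\eta n.$$

The second inequality holds because its left side decreases in $m$ and $m\le\bar\varepsilon n$.

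All edges of $\Gamma_K$ between these vertices are present in $G[I\setminus Z]$. Proposition 5 yields

$$N(G)\ge d^{(1-4\eta)d/2}.\tag{7}$$

Together, (6) and (7) imply $(1-4\eta)d\le E_{\rm FR}\le(1+\eta)d$. □

## 4 DISCUSSION

Once outliers are allowed, the length of the neighbor lists limits the dimensions that can be measured. Under contamination $\varepsilon$, dimensions that are large and exceed about $2(k+1)/\varepsilon$ cannot be told apart, however large the sample is and even if the lists are ranked. In the range of part (b), dimensions below about $2k/\varepsilon$ can be estimated. There, the graph tolerates asymptotically as many outliers as the distance matrix precisely when $k$ is at least about $d/2$.

The recovery result has limitations. It gives a small relative error rather than the exact dimension. It is proved for flat, noise-free data and for fixed $k$ with $k_0\le k\le d^{1/\delta}$, so it does not cover $k$ growing with $n$. The estimator is an exhaustive search and needs samples of size at least about $d^{d/2}$. The proof of Proposition 1 likewise gives no efficient way to find the groups. We leave open the critical contamination for exact recovery of $d$, and whether efficient algorithms can reach the constant $2$ on either side.
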